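# Uniform Consistency of Localized Spatial Depth by Binning the Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short proof of the theorem of Dutta and Ghosh that empirical localized spatial depth converges to its population version, almost surely and uniformly over $\mathbb R^d$. The observations are sorted into small cubes, and a single identity bounds the error by a quantity free of the point at which depth is evaluated. The only probabilistic tool is the strong law of large numbers for the cell frequencies. The kernel need not be differentiable, and the data may be standardized by an estimated scatter matrix. Together with a classical bound for histograms, the same identity gives uniformity in the scale of localization.

## 1 Introduction

A depth based classifier describes a point $x\in\mathbb R^d$ by its depths in the competing classes, and chooses a label from these numbers. Its optimality is usually studied with population depths, while in practice they must be estimated. Since the point to be classified is not known in advance, one would like the estimates to be accurate at all points simultaneously.

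Let $X,X_1,X_2,\ldots$ be independent with distribution $F$ and density $f$, and let $F_n$ be the empirical distribution of $X_1,\ldots,X_n$. Put $u(t)=t/\|t\|$ for $t\ne0$, and $u(0)=0$. The *spatial depth* of $x$ is $\mathrm{SPD}(x,F)=1-\|E\,u(x-X)\|$. To handle multimodal classes, Dutta and Ghosh [4] (see also the journal version [5]) weighted the directions $u(x-X)$ by a kernel. As in their work, $K(t)=g(\|t\|)$ is a continuous probability density with $g$ non-increasing, and $K_h(t)=h^{-d}K(t/h)$. The *localized spatial depth* is
$$\mathrm{LSPD}_h(x,F)=\max(1,h^d)\Big\{E[K_h(t)]-\big\|E[K_h(t)u(t)]\big\|\Big\},\qquad t=x-X. \tag{1}$$
Its empirical version $\mathrm{LSPD}_h(x,F_n)$ replaces the expectations by averages over $t_i=x-X_i$. For *standardized data*, one takes $t=\Sigma^{-1/2}(x-X)$ and $t_i=\widehat\Sigma_n^{-1/2}(x-X_i)$, where $\Sigma$ is a positive definite scatter matrix and $\widehat\Sigma_n$ is an estimate of it.

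The main difficulty is already visible when $n=1$ and $h=1$. The empirical depth then equals $K(0)$ at $x=X_1$ and vanishes everywhere else. Thus the estimate is discontinuous in $x$, and convergence on a grid of values of $x$ does not carry over directly to nearby points. Moreover, $x$ ranges over an unbounded set. We avoid both problems by discretizing the observations and leaving $x$ alone.

Our main concern is the uniform consistency theorem, Theorem 3 of [4]. It is the one theorem there that links the sample to the population, and it has by far the longest proof. We state it in Section 2 and compare our argument with earlier ones. In Section 3, the scale $h$ is allowed to vary. Section 4 records the other three theorems of [4], which have brief proofs, and Section 5 concludes. The proofs are collected in the Appendix, and none of them relies on a result of [4].

## 2 Uniform consistency at a fixed scale of localization

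In [4], the following theorem is proved for unstandardized data, under the further assumption that $K$ has bounded first derivatives.

**Theorem 1.** *If $f$ is bounded, then for every fixed $h>0$,*
$$\sup_{x\in\mathbb R^d}\big|\mathrm{LSPD}_h(x,F_n)-\mathrm{LSPD}_h(x,F)\big|\xrightarrow{a.s.}0\quad\text{as } n\to\infty.$$
*The same holds for standardized data whenever $\widehat\Sigma_n\to\Sigma$ almost surely.*

To see why, divide $\mathbb R^d$ into small cubes. The sample can put the wrong mass in a cube, and it can place that mass wrongly within the cube. The first error is controlled by the cell frequencies, which do not involve $x$. The second is controlled by the integral of the local oscillation of $K_h$ or $K_hu$, which is unchanged by translation. The discontinuity of $u$ occurs at a single point, so it does not prevent this integral from being small. The complete argument consists of Lemma 1 and equations (2)–(4) in the Appendix.

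The proof in [4] works on a grid of $(2n^3+1)^d$ values of $x$, where it uses a vector exponential inequality, Bernstein's inequality and the Borel–Cantelli lemma. It then interpolates between grid points, treating the observations close to $x$ separately, and finishes with a tail argument for large $x$. None of these steps is needed here.

General theory offers other routes, each resting on a uniform limit theorem that needs a proof of its own. Francisci et al. [7] obtain uniform consistency of a family of local depths from Vapnik–Chervonenkis theory. For SPD, with no kernel weight, Gnettner, Yeon and Kokoszka [8] bound the expected uniform error by $4\sqrt{\pi/n}$, using symmetrization, Gaussian projections and Lévy's inequality.

The closest earlier work is the theory of uniformity classes of Ranga Rao [9] and Billingsley and Topsøe [2]. The idea of combining a fine partition with an oscillation bound comes from there. One could deduce the first assertion of Theorem 1 from their criterion, the almost sure weak convergence of $F_n$ [11], and a verification such as Lemma 1. Our argument keeps only the verification. By centering each cube at its own sample average, it replaces the general criterion and the weak convergence step by one identity. The cell frequencies are handled by the argument of Scheffé [10].

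## 3 Uniformity over the scales of localization

The multiscale classifier of [4] uses many values of $h$ at once. Remarks 2 and 3 of that paper extend the consistency theorem to $h\to\infty$, and to $h\to0$ under moment conditions when $nh^{2d}/\log n\to\infty$. Our identity gives both extensions, with no moment conditions and with $h^d$ in place of $h^{2d}$.

**Theorem 2.** *Let $f$ be bounded, and let $h_n>0$ be constants with $nh_n^d/\log n\to\infty$. Then*
$$\sup_{h\ge h_n}\ \sup_{x\in\mathbb R^d}\big|\mathrm{LSPD}_h(x,F_n)-\mathrm{LSPD}_h(x,F)\big|\xrightarrow{a.s.}0 .$$
*The same holds for standardized data whenever $\widehat\Sigma_n\to\Sigma$ almost surely.*

In particular, $h\ge h_n$ may be chosen from the data. The condition on $h_n$ is the classical one for kernel density estimates, obtained by Bertrand-Retali [1] for kernels with an integrable local envelope. Uniformity in the bandwidth for such estimates is studied in [6] by empirical process methods.

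## 4 Population depths and classification

For completeness, we state Theorems 1, 2 and 4 of [4] as three propositions. Their proofs are shortened forms of the original ones and are independent of Sections 2 and 3. Consider $J$ classes with distributions $F_j$, densities $f_j$, priors $\pi_j>0$ and posterior probabilities $p(j|x)$.

**Proposition 1.** *Let $f_j(x)=|\Sigma_j|^{-1/2}g_j(\|\Sigma_j^{-1/2}(x-\mu_j)\|)$, and let $z_j(x)$ be $\mathrm{SPD}(x,F_j)$ standardized by $\Sigma_j$. There are functions $q_j$ such that $\pi_jf_j(x)=q_j(z_j(x))$ for all $x$ (almost all $x$ if $d=1$). So the Bayes rule maximizes $q_j(z_j(x))$, and where the densities are positive, the posteriors follow the additive logistic model*
$$\log\{p(j|x)/p(J|x)\}=\log q_j(z_j(x))-\log q_J(z_J(x)).$$

**Proposition 2.** *Let $f$ be bounded and continuous, as is every density with bounded gradient. For standardized data, $\mathrm{LSPD}_h(x,F)$ tends to $|\Sigma|^{1/2}f(x)$ as $h\to0$, and to $K(0)\,\mathrm{SPD}(x,F)$ as $h\to\infty$.*

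Now let $d\to\infty$, with the profile $g$ held fixed and no further standardization. Conditions (C1) and (C2) of [4] require that, for all $i,j$ and independent $X\sim F_j$, $Y\sim F_i$,
$$\|X\|^2/d\xrightarrow{a.s.}a_j,\qquad \langle X,Y\rangle/d\xrightarrow{a.s.}b_{ji},$$
where the limits are constants. Put $\sigma_j^2=a_j-b_{jj}$, which we take to be positive, as is implicit in [4]. Also put $e_{ji}=(a_j+a_i-2b_{ji})^{1/2}$ and $c_{ji}=1-(1-\sigma_i^2/e_{ji}^2)^{1/2}$.

**Proposition 3.** *Under these conditions, if $X\sim F_j$, then $\mathrm{SPD}(X,F_i)\to c_{ji}$ almost surely. If $h>1$ and $\sqrt d/h\to A\in[0,\infty]$, then $\mathrm{LSPD}_h(X,F_i)\to g(e_{ji}A)\,c_{ji}$ almost surely, where $g(\infty)=0$.*

## 5 Concluding remarks

Uniform consistency of LSPD follows from the convergence of cell frequencies and the dominated convergence theorem. The argument needs no net of evaluation points, no compactness and no concentration inequality. Bernstein's inequality enters only in Theorem 2, where the cubes shrink with $n$. The method is not designed to give sharp rates, and unlike the bound for SPD in [8], its bounds depend on the dimension.

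## Appendix: Proofs and Mathematical Details

In Lemma 1 and the proof of Theorem 1, $h$ is fixed and $\varphi$ denotes either $K_h$ or $K_hu$. In both cases, $\|\varphi\|\le K_h\le K_h(0)$, and $\varphi$ is continuous away from the origin. Let $M=\sup f$, and define
$$\omega_\delta(t)=\sup\big\{\|\varphi(s)-\varphi(t)\|:\ \|s-t\|<\delta(1+\|t\|)\big\},\qquad \Omega_\delta=\int_{\mathbb R^d}\omega_\delta(t)\,dt .$$
The function $\omega_\delta$ is lower semicontinuous away from the origin, and hence measurable. The factor $1+\|t\|$ is there only to accommodate standardized data.

**Lemma 1.** $\Omega_\delta\to0$ as $\delta\to0$.

**Proof of Lemma 1.** By continuity, $\omega_\delta(t)\to0$ for every $t\neq0$. Let $\delta\le1/4$. We always have $\omega_\delta\le2K_h(0)$. If $\|t\|>1$, every $s$ in the supremum has $\|s\|\ge\|t\|/2$, so $\omega_\delta(t)\le2K_h(t/2)$. Dominated convergence now applies. $\square$

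**Proof of Theorem 1.** By (1) and the inequality $|\,\|a\|-\|b\|\,|\le\|a-b\|$, it suffices to show, for both choices of $\varphi$, that $\sup_x\|D_n(x)\|\to0$ almost surely, where
$$D_n(x)=\frac1n\sum_{i=1}^n\varphi(x-X_i)-E\,\varphi(x-X).$$
Partition $\mathbb R^d$ into half-open cubes $Q$ of diameter $\delta$. Given $x$, let $m_Q$ be the average of $\varphi(x-X_i)$ over the observations in $Q$. If there are none, let $m_Q$ be any value taken by $\varphi(x-\cdot)$ on $Q$. The sample mean is then $\sum_QF_n(Q)m_Q$, so
$$D_n(x)=\sum_Q\{F_n(Q)-F(Q)\}\,m_Q+\sum_Q\int_Q\{m_Q-\varphi(x-y)\}f(y)\,dy. \tag{2}$$
We have $\|m_Q\|\le K_h(0)$. Since two points of a cube are less than $\delta$ apart, we also have $\|m_Q-\varphi(x-y)\|\le\omega_\delta(x-y)$ for $y\in Q$. Therefore
$$\sup_x\|D_n(x)\|\le K_h(0)\sum_Q|F_n(Q)-F(Q)|+M\,\Omega_\delta. \tag{3}$$
As $F_n$ and $F$ have the same total mass,
$$\sum_Q|F_n(Q)-F(Q)|=2\sum_Q\{F(Q)-F_n(Q)\}^+\xrightarrow{a.s.}0, \tag{4}$$
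because each of these countably many terms tends to zero by the strong law, and is dominated by the summable $F(Q)$. Thus $\limsup_n\sup_x\|D_n(x)\|\le M\Omega_\delta$ almost surely. Taking $\delta=1/k$ and letting $k\to\infty$, Lemma 1 proves the first assertion.

For standardized data, multiply $x$ and all observations by $\Sigma^{-1/2}$. The density stays bounded, and we now have $t=x-X$ and $t_i=B_n(x-X_i)$, where $B_n=\widehat\Sigma_n^{-1/2}\Sigma^{1/2}\to I$ almost surely. Use $\varphi(t_i)$ in the definitions of $D_n$ and $m_Q$, so that (2) still holds. Once $\|B_n-I\|\le\delta\le1$ in operator norm, for $X_i$ and $y$ in the same cube,
$$\|t_i-(x-y)\|\le2\|X_i-y\|+\delta\|x-y\|. \tag{5}$$
Hence (3) holds with $\Omega_{2\delta}$ in place of $\Omega_\delta$, and the conclusion follows as before. $\square$

**Remark 1.** This completes the proof of the main theorem. What follows is needed only for Sections 3 and 4. The next lemma is a standard fact about histograms.

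**Lemma 2.** Let $f\le M$. For each $n$, take a non-random partition of $\mathbb R^d$ into cubes of volume $v_n$, where $nv_n/\log n\to\infty$. Then $\Delta_n=v_n^{-1}\sup_Q|F_n(Q)-F(Q)|\to0$ almost surely.

**Proof of Lemma 2.** Fix $\epsilon>0$. At most $n^4$ cubes have $F(Q)\ge n^{-4}$. Bernstein's inequality [3, Chapter 2] states that the frequency $\hat p$ of an event of probability $p$ in $n$ independent trials satisfies $P(|\hat p-p|>a)\le2\exp\{-na^2/(2p+2a/3)\}$. Since $F(Q)\le Mv_n$, the probability that one of these cubes has $|F_n(Q)-F(Q)|>\epsilon v_n$ is at most
$$2n^4\exp\{-nv_n\epsilon^2/(2M+2\epsilon/3)\},$$
which is summable in $n$.

The probability that one of the remaining cubes contains two observations is at most $n^2\sum_{F(Q)<n^{-4}}F(Q)^2\le n^{-2}$. If none does, all of them satisfy $|F_n(Q)-F(Q)|\le1/n=o(v_n)$. The Borel–Cantelli lemma gives $\limsup_n\Delta_n\le\epsilon$ almost surely. $\square$

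**Proof of Theorem 2.** We may assume $h_n\le1$. As above, reduce to $t=x-X$ and $t_i=B_n(x-X_i)$, with $B_n=I$ for unstandardized data. Fix $\delta\le1/9$, and take $n$ so large that $\|B_n-I\|\le\delta$. Let $\psi$ be $K$ or $Ku$, and let $\omega,\Omega$ now refer to $\psi$. We apply (2) to $\varphi(t)=\max(h^{-d},1)\psi(t/h)$.

(i) Let $h_n\le h\le1$. Use cubes of diameter $\delta h_n$, with volume $v_n=(\delta h_n/\sqrt d)^d$. Dividing (5) by $h$ gives
$$\|m_Q-\varphi(x-y)\|\le h^{-d}\omega_{2\delta}\big((x-y)/h\big)\quad\text{for }y\in Q.$$
So the second sum in (2) has norm at most $M\Omega_{2\delta}$. Integrating the same inequality over all cubes, and using $\int\|\varphi\|\le1$, we get $\sum_Qv_n\|m_Q\|\le1+\Omega_{2\delta}$. Hence, for all such $h$ and all $x$,
$$\|D_n(x)\|\le(1+\Omega_{2\delta})\Delta_n+M\Omega_{2\delta}.$$

(ii) Let $h>1$. Use cubes of diameter $\delta$, and put
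$$\rho(\epsilon)=\sup\{\|\psi(s)-\psi(t)\|:\ t\ne0,\ \|s-t\|\le\epsilon\|t\|\}.$$
Then $\rho(\epsilon)\to0$ as $\epsilon\to0$, because $K$ is uniformly continuous and vanishes at infinity, while $\|u(s)-u(t)\|\le2\|s-t\|/\|t\|$. If $\|x-y\|\ge\sqrt\delta$, the right side of (5) is at most $3\sqrt\delta\,\|x-y\|$. This relative bound is unaffected by division by $h$, so $\|m_Q-\varphi(x-y)\|\le\rho(3\sqrt\delta)$ for such $y\in Q$. The remaining $y$ have probability at most $M(2\sqrt\delta)^d$. Hence, for all $h>1$ and all $x$,
$$\|D_n(x)\|\le K(0)\sum_Q|F_n(Q)-F(Q)|+\rho(3\sqrt\delta)+2K(0)M(2\sqrt\delta)^d.$$

In both bounds, let $n\to\infty$, using Lemma 2 and (4) respectively. Then let $\delta\to0$ along a sequence. $\square$

**Proof of Proposition 1.** Let $r=\|\Sigma_j^{-1/2}(x-\mu_j)\|$ and $Y=\Sigma_j^{-1/2}(X-\mu_j)$, where $X\sim F_j$. By spherical symmetry, $z_j(x)=1-|\eta(r)|$ and $\eta(0)=0$, where
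$$\eta(r)=E\,\frac{r-Y_1}{\{(r-Y_1)^2+Y_2^2+\cdots+Y_d^2\}^{1/2}}.$$
If $d\ge2$, the integrand is almost surely strictly increasing in $r$. So $z_j(x)$ determines $r$, and hence $f_j(x)$. If $d=1$, then $\eta(r)=P(|Y|<r)$ is strictly increasing apart from countably many intervals of constancy, on which $g_j=0$ almost everywhere. Set $q_j=0$ at the corresponding depths. The other assertions follow from Bayes' formula. $\square$

**Proof of Proposition 2.** For $\psi=K$ or $Ku$, dominated convergence gives, as $h\to0$,
$$E[h^{-d}\psi(t/h)]=|\Sigma|^{1/2}\int\psi(y)f(x-h\Sigma^{1/2}y)\,dy\to|\Sigma|^{1/2}f(x)\int\psi .$$
Since $\int K=1$ and $\int Ku=0$, the first limit follows. The second holds because $K(t/h)\to K(0)$ boundedly as $h\to\infty$. Finally, if $\|\nabla f\|\le L$, then $f\ge f(x)/2$ on the ball of radius $f(x)/(2L)$ about $x$, so $\int f=1$ forces $f$ to be bounded. $\square$

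**Proof of Proposition 3.** We express the depth through the cosine rule, as in Virta [12]. Let $Y,Y'\sim F_i$ be independent of each other and of $X$. Put $w=g(\|X-Y\|/h)$, $w'=g(\|X-Y'\|/h)$ and $C=\langle u(X-Y),u(X-Y')\rangle$. Then
$$\mathrm{LSPD}_h(X,F_i)=E[w\mid X]-\big(E[ww'C\mid X]\big)^{1/2},$$
and the same formula with $w=w'=1$ gives SPD. After division by $\sqrt d$, the sides of the triangle $XYY'$ converge almost surely to $e_{ji}$, $e_{ji}$ and $\sqrt2\,\sigma_i$. In particular, $e_{ji}>0$ by the triangle inequality. The cosine rule gives $C\to1-\sigma_i^2/e_{ji}^2$, while $w,w'\to g(e_{ji}A)$. Bounded convergence, conditionally on $X$, finishes the proof. $\square$
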